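# Deterministic Comparison Algorithms for Convex Resource Allocation Need More Than Twice the Information Bound When n and N/n Are Large

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many comparisons of marginal costs are needed to allocate $N$ resource units optimally among $n$ players with convex costs. The classical lower bound is the information bound $L=\log_2\binom{N+n-1}{n-1}$, which is known to be tight up to a constant factor. We prove that deterministic comparison algorithms need $(2-o(1))L$ comparisons in the worst case when $N\ge n\to\infty$. They need at least $(2+10^{-11})L$ when both $n$ and $N/n$ are sufficiently large. For each fixed $n\ge3$, they need at least $1.15L$ for large $N$. In contrast, an always-correct randomized multi-phase algorithm makes $(1+o(1))L$ expected comparisons as $n$ and $N/n$ tend to infinity.

*Key words:* resource allocation; comparison lower bounds; selection from sorted lists; correlation inequalities; randomized algorithms

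## 1 Introduction

The resource allocation problem with convex costs $f_1,\dots,f_n$ on $[0,N]$ is the integer program

$$\min\sum_{i=1}^n f_i(x_i),\ \text{ s.t. }\ \sum_{i=1}^n x_i=N,\ x_i\in\mathbb Z_0^+. \tag{1}$$

Solving it amounts to selecting the $N$ smallest entries from the $n$ sorted lists of marginal costs $g_i(y)=f_i(y)-f_i(y-1)$. A *comparison algorithm* learns about the costs only by comparing two marginal costs at a time. Let $D(n,N)$ be the optimal worst-case number of comparisons for deterministic algorithms. Let $R(n,N)$ be the optimal worst-case expected number for randomized algorithms that never err.

Galil and Megiddo [10] solved (1) in $\mathcal O(n(\log N)^2)$ time, and the multi-phase algorithm of Shi et al. [16] takes $\mathcal O(n\log n\log N)$ time. Frederickson and Johnson [8] had already obtained $\mathcal O(n+n\log(N/n))$ for $N\ge n$, and Kaplan et al. [14] later gave simpler and output-sensitive algorithms. These are all comparison algorithms. The last order of growth is optimal (see [8] and Hochbaum [11]), since an algorithm must distinguish all $\binom{N+n-1}{n-1}=2^L$ allocations. The remaining question is the leading constant. We know of no earlier lower bound whose leading term exceeds $L$ when $N\gg n$.

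For the median of $n$ unordered keys, the leading constant has a long history. Bent and John [2] proved a lower bound of $2n-o(n)$ by refining the leaf counting of Fussenegger and Gabow [9]. Dor et al. [4] recast that proof with a weight function, and Dor and Zwick [5] raised the bound to $(2+\epsilon)n$. Paterson [15] conjectured a larger constant by counting the partitions compatible with the answers. A recent preprint [13] improves the median bounds further. We have not compared its method with ours, and we claim nothing new about the median.

The classical leaf counting does not settle our question. It gains by counting comparisons that every certificate of optimality must contain. An optimal solution of (1) has a certificate of $\mathcal O(n)$ comparisons however large $N$ is, so this gain is negligible against $L\approx n\log(N/n)$.

Our contribution consists of three results.

- For all $N\ge n\ge2$, we have $D(n,N)\ge\big(2-\mathcal O(\sqrt{\log n/n})\big)L$. For each fixed $n\ge3$ and large $N$, we have $D(n,N)\ge1.15L$ (Theorem 1 and Section 3.1).
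- If $n$ and $N/n$ exceed an absolute constant, then $D(n,N)\ge(2+10^{-11})L$ (Theorem 2). The increment is not optimized. It shows that 2 is not the true constant.
- If $n$ and $N/n$ tend to infinity, then $R(n,N)=(1+o(1))L$ (Theorem 3).

In the last regime, therefore, randomization improves the multi-phase algorithm all the way to the information bound, while every deterministic comparison algorithm makes more than twice as many comparisons.

The main idea is to run the algorithm against a hidden allocation that need not satisfy the knapsack constraint. Without that constraint, any two marginal costs are nonnegatively correlated in whether they are selected. A comparison then reveals only about half a bit.

Section 2 sets up the model and recalls the information bound. Section 3 obtains the factor 2 with a coin-tossing adversary, and Section 4 refines that adversary to pass it. Section 5 gives the randomized algorithm, and Section 6 concludes.

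Throughout, $n\ge2$, $\log$ has base 2, $\ln$ is the natural logarithm, and $|x|=\sum_i x_i$.

## 2 Naive Lower Bound

Let $G=\{g_i(y):1\le i\le n,\ 1\le y\le N\}$. We take its elements to be distinct. This only strengthens a lower bound, and an algorithm can break ties by index.

We identify a vector $x\in\{0,\dots,N\}^n$ with the set $\{g_i(y):y\le x_i\}$ and call it an *ideal*. The ideals form a distributive lattice under union and intersection. The optimal solution is the ideal formed by the $N$ smallest elements of $G$.

A deterministic algorithm is a binary decision tree. We delete all comparisons whose outcome is already implied. Then every node is reached by some input, and every comparison involves two different players. An ideal $x$ *violates* the answer $u<v$ if $v\in x$ and $u\notin x$.

**Proposition 1.** *(a) If $|x|=N$ and $x$ violates no answer on the path to a leaf, then $x$ is the output at that leaf. (b) $D(n,N)\ge R(n,N)\ge L$, and $D(2,N)=\lceil L\rceil$.*

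*Proof.* For (a), take an input that reaches the leaf, and add a large constant to every marginal cost outside $x$. The lists remain increasing, the answers are unchanged, and $x$ becomes the unique optimum.

For (b), fix one input for each of the $2^L$ possible optima. For any outcome of the algorithm's coins, these inputs reach distinct leaves, whose average depth is at least $L$. When $n=2$, comparing $g_1(y)$ with $g_2(N-y+1)$ decides whether $x_1\ge y$, so binary search applies. □

For $N\ge n$, the usual binomial estimates give

$$(n-1)\log(N/n)\le L\le n\log(N/n)+3n. \tag{2}$$

## 3 Coin-Tossing Adversary

We begin with the intuition. The adversary holds an ideal $x$. If exactly one of the two compared elements lies in $x$, it declares that element smaller. Otherwise it tosses a fair coin. This is the branching rule of [9] and [2].

A comparison is informative only if $x$ is likely to separate the two elements, in a direction that is hard to predict. When $x$ ranges over ideals of all sizes, a correlation inequality limits how far both conditions can hold. The algorithm is guaranteed to identify $x$ only in the rare event $|x|=N$. To control such an event we use an $\ell_\alpha$-norm, as in Arimoto's strong converse for channel coding [1].

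**One comparison.** Suppose that a node compares $u$ with $v$. Let $U(x)$ and $V(x)$ be the indicators of $u\in x$ and $v\in x$. Label the answer $u<v$ by $+$ and the other answer by $-$. The adversary gives these answers with probabilities

$$\varphi_\pm(x)=\frac{1\pm(U(x)-V(x))}{2}.$$

A function $W\ge0$ on ideals is *log-supermodular* if $W(x\cup x')W(x\cap x')\ge W(x)W(x')$ for all $x,x'$. Products and positive powers preserve this property, and every nonnegative function of a single coordinate has it. So do $\varphi_+$ and $\varphi_-$. Indeed, $x\mapsto(U,V)$ is a lattice homomorphism into $\{0,1\}^2$, and each of $\varphi_\pm$ vanishes at one of the two incomparable points of $\{0,1\}^2$.

Let $\mu$ be a log-supermodular probability distribution, and put

$$p_+=\mu(U=1,V=0),\qquad p_-=\mu(U=0,V=1),\qquad s=\mu(U=V).$$

The FKG inequality [7] states that increasing functions on a finite distributive lattice have nonnegative covariance under any log-supermodular distribution. Applied to $U$ and $V$, it gives

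$$p_+p_-\le\mu(U=V=1)\,\mu(U=V=0)\le s^2/4. \tag{3}$$

Fix $\theta>0$ and let $\alpha=1+\theta$. For $X_\pm\ge0$ and positive $q_\pm$ with $q_++q_-=1$, concavity of $z\mapsto z^{1/\alpha}$ gives

$$X_+^{1/\alpha}+X_-^{1/\alpha}\le\big(X_+q_+^{-\theta}+X_-q_-^{-\theta}\big)^{1/\alpha}. \tag{4}$$

**Lemma 1.** *For every log-supermodular distribution $\mu$,*

$$(\mathbb E_\mu\varphi_+^\alpha)^{1/\alpha}+(\mathbb E_\mu\varphi_-^\alpha)^{1/\alpha}\le\Big(\frac{1+2^\theta}{2}\Big)^{1/\alpha}.$$

*Proof of Lemma 1.* Let $\beta=2^{-\theta}$ and $X_\pm=\mathbb E_\mu\varphi_\pm^\alpha=p_\pm+\beta s/2$. Moving mass from $s$ to $p_+$ and $p_-$ in equal amounts increases both $X_\pm$. By (3), we may therefore assume $4p_+p_-=s^2$. Then $p_+=t^2$, $p_-=(1-t)^2$ and $s=2t(1-t)$ for some $t\in[0,1]$. Thus

$$X_+=t\,\big(\beta+(1-\beta)t\big),$$

and $X_-$ is the same expression in $1-t$. The claim is clear for $t\in\{0,1\}$, and it holds with equality for $t=1/2$.

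Suppose that $\theta\ge1$. The function $\sqrt{X_+}$ is a geometric mean of nonnegative affine functions of $t$, so it is concave. As $\alpha\ge2$, the function $X_+^{1/\alpha}$ is concave too. The left side of the claim is then concave and symmetric about $1/2$, so it is largest there.

Suppose that $\theta<1$. By (4) with $q_+=t$, the left side is at most $(F(t)+F(1-t))^{1/\alpha}$, where $F(t)=\beta t^{1-\theta}+(1-\beta)t^{2-\theta}$. We have

$$F''(t)=\beta\theta(1-\theta)\,t^{-1-\theta}(\lambda t-1),\qquad\lambda=\frac{(2^\theta-1)(2-\theta)}{\theta}\le2,$$

where the inequality uses $2^\theta-1\le\theta$. Hence

$$F''(t)+F''(1-t)\le\beta\theta(1-\theta)(2t-1)\big(t^{-1-\theta}-(1-t)^{-1-\theta}\big)\le0.$$

By symmetry, $F(t)+F(1-t)\le2F(1/2)=(1+2^\theta)/2$. □

**The whole tree.** Consider an algorithm of depth $T$. Put $p=n/(n+N)$ and give the root the weight function $W(x)=p^n(1-p)^{|x|}$. This is a truncated product of geometric distributions, so it is log-supermodular and has total mass at most 1.

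Every ideal of size $N$ has the same weight $\omega=p^n(1-p)^N$. The standard Stirling estimate $\binom{N+n}{n}\omega\ge1/\sqrt{8n}$ gives

$$2^L\omega\ge2^{-\Lambda},\qquad\text{where }\Lambda=\log\big((1+N/n)\sqrt{8n}\big).$$

For the children $\tau\pm$ of a node $\tau$, define $W_{\tau\pm}=W_\tau\varphi_\pm^\alpha$. All these functions are log-supermodular. Define the potential

$$\Phi(\tau)=\Big(\sum_xW_\tau(x)\Big)^{1/\alpha}.$$

We apply Lemma 1 at each node of nonzero weight, with $\mu$ proportional to $W_\tau$. The potentials of the leaves then sum to at most $((1+2^\theta)/2)^{T/\alpha}$.

Let $P(\tau\mid x)$ be the probability that the adversary holding $x$ reaches the leaf $\tau$. If $x^\tau$ is the output there, then $\Phi(\tau)\ge\omega^{1/\alpha}P(\tau\mid x^\tau)$. By Proposition 1(a), an adversary holding an ideal of size $N$ always reaches a leaf that outputs this ideal. Thus $\sum_\tau P(\tau\mid x^\tau)=2^L$, and

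$$\Big(\frac{1+2^\theta}{2}\Big)^T\ge2^{\alpha L}\omega\ge2^{\theta L-\Lambda}.$$

Finally, $\cosh z\le e^{z^2/2}$ implies $\log((1+2^\theta)/2)\le\theta/2+\theta^2/8$. If $T\le2L$, it follows that $T\ge2L-\theta L/2-2\Lambda/\theta$. We choose $\theta=2\sqrt{\Lambda/L}$. For $N\ge n$, the bound $L\ge(n-1)\log(1+N/n)$ gives $\Lambda/L=\mathcal O(\log n/n)$. We have proved the following theorem.

**Theorem 1.** *For all $n\ge2$, $N\ge1$ and $\theta>0$,*

$$D(n,N)\ge\frac{\theta L-\Lambda}{\log\big((1+2^\theta)/2\big)}\qquad\text{and}\qquad D(n,N)\ge2L-2\sqrt{L\Lambda}.$$

*In particular, $D(n,N)\ge\big(2-\mathcal O(\sqrt{\log n/n})\big)L$, uniformly for $N\ge n$.*

**Remark.** The shape of $G$ mattered only in the choice of the initial weight, so the argument applies to other known partial orders. In a complete binary heap with at least $N$ levels, the ideals of size $N$ are counted by the $N$th Catalan number. The weight $2^{-2|x|-1}$ has total mass at most 1 and gives $L=2N-\mathcal O(\log N)$ and $\Lambda=\mathcal O(\log N)$. Finding the $N$ smallest keys of such a heap deterministically therefore needs $4N-\mathcal O(\sqrt{N\log N})$ comparisons.

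### 3.1 A Simple Example

Take three players, so that $L=2\log N+\mathcal O(1)$ and $\Lambda=\log N+\mathcal O(1)$. With $\theta=3$, Theorem 1 gives

$$D(3,N)\ge\frac{5\log N}{\log4.5}-\mathcal O(1)\ge2.304\log N-\mathcal O(1).$$

For any fixed $n\ge3$, the same choice gives the coefficient $(3n-4)/\log4.5>1.15(n-1)$. Hence $D(n,N)\ge1.15L$ for large $N$. In view of Proposition 1(b), $n=2$ is the only fixed number of players for which deterministic algorithms attain the information bound asymptotically.

The largest instances tested in [16] have $n=9$ and $N=10^5$. There $L\approx117.58$ and $\Lambda\approx16.52$. The information bound requires 118 comparisons in the worst case, whereas Theorem 1 with $\theta=1$ requires 173.

## 4 Multi-Level Adversary

The coin-tossing adversary never changes its ideal. We now let it move $x_i$ slightly when $x_i$ is close to a newly compared position. The move makes it less likely that $x$ separates the two elements. It also keeps the weights log-supermodular and has mean zero, so that $|x|=N$ remains likely enough. Each move gains very little, but a fast algorithm must offer a number of opportunities proportional to $L$.

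**Special Case: $N=n(B^J-1)/2$.** Here $J$ is a positive integer, and we fix

$$B=2^{16}-1,\qquad\eta=\frac1{200},\qquad\kappa=\frac1{12000B}.$$

Let $n\ge8$, $0<\theta\le1$ and $\alpha=1+\theta$. Consider an algorithm of depth $T$. We assume $T\le3nJ\log B$, since otherwise the desired bound (7) below already holds. We use only the ideals in $\Omega=\{0,\dots,B^J-1\}^n$. Each coordinate is written with $J$ digits in base $B$, with level 1 the most significant.

**Cells.** A *cell of level $j$* is a set of numbers described as follows. The digits before level $j$ are prescribed, the digit at level $j$ ranges over an interval $C$ with $|C|\ge2$, and the later digits are free. A single number also counts as a cell. Every cell is an interval of integers, and it is also a product of $J$ digit intervals.

At each node of the tree, every player has a partition of $\{0,\dots,B^J-1\}$ into cells. These partitions are trivial at the root. A *box* is a product of cells, one from each player.

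When a node compares $g_i(y)$, we *cut* the partition of player $i$ by repeating the following *split* as long as $y-1$ and $y$ share a cell. Let that cell have level $j$ and interval $C$, and let $d$ be the digit of $y$ at level $j$. Each element of $C\cap[d-3,d+3]$ becomes a piece by itself, and the rest of $C$ forms at most two intervals. The cell is divided accordingly. The split is *central* if $[d-3,d+3]\subseteq C$.

The cells split in one cut are nested, and all but the first have the full interval $C=\{0,\dots,B-1\}$. Each node makes two cuts, one for each compared element, and its children inherit the refined partitions. After these cuts, $U$ and $V$ are constant on boxes.

Let $\gamma(x)$ be the number of central splits at the node whose cell contains the corresponding coordinate of $x$. Let $\Gamma_\tau(x)$ be the sum of these counts over the proper ancestors of $\tau$.

**Weights.** We define functions $w_\tau$ on $\Omega$ recursively, starting with the constant $B^{-nJ}$ at the root. Put

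$$W_\tau=w_\tau^\alpha\,e^{\theta\kappa\Gamma_\tau},\qquad\Phi(\tau)=\Big(\sum_xW_\tau(x)\Big)^{1/\alpha},$$

and let $\mu$ be the distribution proportional to $W_\tau$. We ignore any subtree whose root has zero weight.

For each of the two cuts at $\tau$, take the first cell that is split centrally, or the empty set if there is none. Name the compared elements so that the set $K$ belonging to $u=g_i(y)$ has at least as much $\mu$-probability as the set belonging to $v$. We write $\mu(K)$ for $\mu(x_i\in K)$.

Let $C$ and $d$ refer to the split of $K$. We define two functions $a_\pm$ of $x_i$. They vanish unless $x_i\in K$ and its digit at the level of $K$ is one of the four in Table 1. The table also shows the resulting values of $h=\varphi_+a_++\varphi_-a_-$.

Table 1: The perturbation inside $K$

| digit | $d-3$ | $d-1$ | $d+1$ | $d+3$ |
|---|---|---|---|---|
| $U$ | 0 | 0 | 1 | 1 |
| $a_+$ | −1 | 4 | −2 | 1 |
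| $a_-$ | 1 | −2 | 4 | −1 |
| $h$ when $V=1$ | 1 | −2 | 1 | 0 |
| $h$ when $V=0$ | 0 | 1 | −2 | 1 |

Now set

$$\psi_\pm=\varphi_\pm\,(1+\eta a_\pm),\qquad w_{\tau\pm}=w_\tau\psi_\pm.$$

Note that $\psi_++\psi_-=1+\eta h$. Three properties follow by induction.

1. Both $w_\tau$ and $W_\tau$ are constant on the boxes of $\tau$.
2. $W_\tau$ is log-supermodular, since it is a product of factors $\varphi_\pm^\alpha$ and functions of single coordinates.
3. If $w_\tau(x)>0$, then $x$ violates no answer on the path to $\tau$.

Our first lemma shows that the perturbation pays for the extra factor $e^{\theta\kappa\Gamma_\tau}$.

**Lemma 2.** *There is an absolute constant $A_0$ such that, at every internal node,*

$$\Phi(\tau+)+\Phi(\tau-)\le\exp\Big(\frac{\theta}{\alpha}\Big(\frac{\ln2}{2}+A_0\theta\Big)\Big)\,\Phi(\tau).$$

*Proof of Lemma 2.* By property 1, each column of Table 1 has the same probability $m=\mu(K)/|C|\ge\mu(K)/B$, where $m=0$ if $K$ is empty. Since $V$ does not depend on $x_i$, it has the same conditional distribution in all four columns. For either value of $V$, summing over the columns gives

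$$\sum h=0,\qquad\sum h\,\mathbf 1_{U=V}=1,\qquad\sum(\varphi_+a_+^2+\varphi_-a_-^2)=16,\qquad\Big|\sum\varphi_+a_+\Big|=\frac12. \tag{5}$$

By the first identity, $\nu(x,\sigma)=\mu(x)\psi_\sigma(x)$ is a probability distribution on $\Omega\times\{+,-\}$.

Put $\delta=p_+-p_-$ and $q_\pm=(2\pm\delta)/4\in[1/4,3/4]$. Inequality (4) gives

$$\Big(\frac{\Phi(\tau+)+\Phi(\tau-)}{\Phi(\tau)}\Big)^\alpha\le\mathbb E_\nu e^{\theta Z},\qquad Z=\ln\varphi_\sigma+\ln(1+\eta a_\sigma)-\ln q_\sigma+\kappa\gamma.$$

We bound the means of the four terms of $Z$ in turn.

First, (3) implies $\delta^2=(1-s)^2-4p_+p_-\ge1-2s$. By (5),

$$\mathbb E_\nu\ln\varphi_\sigma=-(s+\eta m)\ln2\le-\Big(\frac{1-\delta^2}{2}+\eta m\Big)\ln2.$$

Second, again by (5),

$$\mathbb E_\nu\ln(1+\eta a_\sigma)\le\eta\,\mathbb E_\nu a_\sigma=16\eta^2m.$$

Third, $\nu(\sigma=+)$ differs from $(1+\delta)/2$ by at most $\eta m/2$, and $|\ln(q_+/q_-)|\le\ln3$. Moreover,

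$$\sum_\pm\frac{1\pm\delta}{2}\ln\Big(1\pm\frac\delta2\Big)=\sum_{k\ge1}\Big(\frac2{2k-1}-\frac1{2k}\Big)\Big(\frac\delta2\Big)^{2k}\ge\frac38\delta^2.$$

Therefore

$$-\mathbb E_\nu\ln q_\sigma\le\ln2-\frac38\delta^2+\frac{\eta m}{2}\ln3.$$

Fourth, the cell that follows a central split in a cut is at most one seventh as large as its predecessor. By property 1 and the choice of $K$, either cut contributes at least $k$ to $\gamma$ with $\mu$-probability at most $7^{1-k}\mu(K)$, for each $k\ge1$. Since $1+\eta h\le1+\eta$,

$$\kappa\,\mathbb E_\nu\gamma\le\frac73(1+\eta)\kappa\,\mu(K)\le3\kappa Bm=\frac m{4000}.$$

Adding these bounds and using $3/8>(\ln2)/2$, we obtain

$$\mathbb E_\nu Z\le\frac{\ln2}{2}-\eta m\Big(\ln2-\frac{\ln3}{2}-16\eta\Big)+\frac m{4000}\le\frac{\ln2}{2},$$

because the expression in parentheses exceeds $1/20$.

On the support of $\nu$ we have $|Z|\le3+\kappa\gamma$. The geometric tail of $\gamma$ bounds $\mathbb E_\nu[Z^2e^{|Z|}]$ by an absolute constant $A_0$. Hence $\mathbb E_\nu e^{\theta Z}\le1+\theta(\ln2)/2+A_0\theta^2$, which proves the lemma. □

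Call a digit *interior* if its distance from both $0$ and $B-1$ is at least $B/8$. Call $x\in\Omega$ *good* if $|x|=N$ and at least half of its $nJ$ digits are interior. We next show that good ideals keep enough weight.

**Lemma 3.** *The sum of $w_\tau(x)$ over all leaves $\tau$ and all good $x$ is at least $(2B)^{-3BJ\sqrt n}-e^{-nJ/10}$.*

*Proof of Lemma 3.* We realize the weights by a random process that starts at the root with $x$ uniform on $\Omega$.

At a node, suppose that $x_i\in K$, and that its digit at the level of $K$ is $d-1$ with $V=1$, or $d+1$ with $V=0$. In that case we increase the digit by 2 with probability $\eta$ and decrease it by 2 with probability $\eta$. In all other cases $x$ is unchanged. We then pass to the child $\tau\pm$ with probability $\psi_\pm(x)/(1+\eta h(x))$, evaluated at the updated $x$.

Since $w_\tau$ is constant on boxes, the move turns the mass function $w_\tau$ into $w_\tau(1+\eta h)$. By induction, $w_\tau(x)$ is the probability of arriving at $\tau$ with state $x$.

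A digit that has moved is prescribed in its new cell, so it never moves again. Initially, each digit is at distance at least $B/8+2$ from both ends with probability above $0.74$, independently of the others. By Hoeffding's inequality, the probability that fewer than half of the final digits are interior is at most $e^{-nJ/10}$. It remains to prove that the final state satisfies

$$\Pr(|x|=N)\ge(2B)^{-3BJ\sqrt n}. \tag{6}$$

Consider an observer who sees only the current node and the box containing $x$. We perform the splits one at a time, with the cut for $v$ first, and we make the move together with the split of $K$. After reaching a leaf, we keep splitting until the observer knows $x$.

Given the observer's history, $x$ is always uniform on the current box. Ordinary splits clearly preserve this. When $K$ is split, $V$ is already known, and $1+\eta h$ is constant on each piece. The probabilities of the answers depend only on the box.

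Let $C_{ij}$ be the current interval for digit $j$ of $x_i$. A split of the cell containing $x_i$ replaces exactly one such interval by a proper piece of it. Each piece has conditional probability at least $1/(2B)$. The midpoint of the interval keeps its conditional mean, because the move has mean zero.

We aim for the digit sum $n(B-1)/2$ at every level, which implies $|x|=N$. Define

$$\Delta_j=\sum_i\operatorname{mid}(C_{ij})-\frac{n(B-1)}2,\qquad\rho_j=\sum_i\frac{|C_{ij}|-1}{2}.$$

The target is an integer, so it is attainable at level $j$ exactly when $\rho_j-|\Delta_j|\ge0$. One split reduces this quantity by less than $B$. Call level $j$ *critical* from the first moment at which $\rho_j-|\Delta_j|<B$. This moment always occurs, and the target is still attainable then.

Define a second law $Q$ on the observer's histories. Whenever an interval $C_{ij}$ at a critical level is split, $Q$ forces a piece that keeps the target attainable. All other transition probabilities are unchanged. Under $Q$, the process always ends with $|x|=N$.

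Under $Q$, the $n$ midpoints at level $j$, stopped when that level becomes critical, are martingales. No two of them change at the same step, and each stays within $B/2$ of its initial value. At the stopping time we thus have $\mathbb E_Q\Delta_j^2\le nB^2/4$. The number of later forced splits at that level is at most $2\rho_j\le2|\Delta_j|+2B$. So the total number $Y$ of forced splits satisfies

$$\mathbb E_QY\le J(B\sqrt n+2B)\le3BJ\sqrt n.$$

The original probability of a history is at least $(2B)^{-Y}$ times its $Q$-probability. Summing over histories and applying Jensen's inequality gives (6). □

The last lemma shows that the algorithm cannot avoid central splits.

**Lemma 4.** *If $\tau$ is a leaf, $x$ is good and $w_\tau(x)>0$, then $x$ is the output at $\tau$ and $\Gamma_\tau(x)\ge nJ/4$.*

*Proof of Lemma 4.* Every point in the box of $x$ has positive weight. By property 3 and Proposition 1(a), $x$ is the output and is the only point of size $N$ in this box. If two coordinates of $x$ lay strictly inside their cells, we could transfer a unit between them. So, for all players but at most one, $x_i$ is an endpoint of its cell. Each digit of such an $x_i$ is an endpoint of its digit interval. Thus at least $nJ/2-J$ interior digits finish as endpoints of their intervals.

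A noncentral split separates at most six digits from one end of an interval. It therefore reduces the distance from any digit to the nearer end of its interval by at most six. An interior digit that becomes an endpoint without a central split must undergo at least $B/48$ splits.

Now count the splits on the path to $\tau$ whose cell contains the corresponding coordinate of $x$. At most $2T$ of them come first in their cut. The others act on a full digit interval, which happens at most once for each of the $nJ$ digits. The total is at most $2T+nJ\le97nJ$.

Consequently, at most $48\cdot97\,nJ/B\le nJ/8$ digits undergo $B/48$ or more splits. It follows that $\Gamma_\tau(x)\ge nJ/2-J-nJ/8\ge nJ/4$. □

We now combine the lemmas. For sufficiently large $n$, the bound in Lemma 3 is at least $e^{-A_1J\sqrt n}$ for all $J\ge1$, where $A_1$ is an absolute constant. The root has potential $B^{-nJ\theta/\alpha}$. Hence

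$$e^{-A_1J\sqrt n}\,e^{\theta\kappa nJ/(4\alpha)}\le\sum_{\text{leaves }\tau}\Phi(\tau)\le B^{-nJ\theta/\alpha}\exp\Big(\frac{\theta T}{\alpha}\Big(\frac{\ln2}2+A_0\theta\Big)\Big),$$

where the first inequality uses Lemmas 3 and 4, and the second uses Lemma 2. Taking logarithms gives

$$\Big(\frac{\ln2}{2}+A_0\theta\Big)T\ge nJ\Big(\ln B+\frac\kappa4-\frac{2A_1}{\theta\sqrt n}\Big).$$

We have $\kappa/(2\ln B)>5\cdot10^{-11}$. Fix a sufficiently small $\theta$. Then, for all sufficiently large $n$ and every $J\ge1$,

$$T\ge(2+2\cdot10^{-11})\,nJ\log B. \tag{7}$$

**General Case: Arbitrary $N\ge Bn$.** The function $D(n,N)$ is nondecreasing in $N$. To solve an instance with $N'\le N$ units, prepend $N-N'$ very small marginal costs to the first list, and append $N-N'$ very large ones to each other list. Comparisons involving these new costs are answered for free.

Take $J=\lfloor\log_B(N/n)\rfloor$ and $N'=n(B^J-1)/2\le N$. By (2),

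$$nJ\log B\ge n\log(N/n)-16n\ge L-19n,$$

and $n/L$ tends to zero as $N/n$ grows, uniformly in $n$. Together with (7), this proves our main theorem.

**Theorem 2.** *There is an absolute constant $n_0$ such that, whenever $n\ge n_0$ and $N/n\ge n_0$, every deterministic comparison algorithm for (1) makes at least $(2+10^{-11})L$ comparisons on some input.*

## 5 Randomized Multi-Phase Algorithm

Both adversaries build their input in response to the algorithm. We now show that randomization avoids their cost on every fixed input.

As in [16], each phase commits whole blocks of marginal costs to the solution. We use blocks about $n^{1/3}$ times shorter than theirs, and we replace the heap by binary searches for a single pivot. The pivot is found by sampling, following Floyd and Rivest [6]. Locating a random pivot in every list is a familiar method for sorted inputs (see, e.g., Hübschle-Schneider et al. [12]). Our concern here is the leading constant.

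We use two deterministic subroutines, each with $\mathcal O(n)$ comparisons. One selects an element of given rank among at most $n$ keys (Blum et al. [3]). The other selects the $r\le n$ smallest elements from $n$ sorted lists ([8]; see also [14, Theorem 4.1]).

Let $N\ge n$ and $k=\lfloor n^{1/3}\rfloor$. We may assume that $n$ exceeds a suitable constant, since otherwise the algorithm of [8] already meets the bound of Theorem 3 below. In Algorithm 1, the lists are padded with very large dummy costs and are reindexed after each deletion.

**Algorithm 1** Randomized Multi-Phase Algorithm

```
 1: r ← N;
 2: while r > n do
 3:    M ← ⌈r/n⌉,  m ← ⌈r/(kn)⌉,  H ← 2nM;
 4:    Select the n smallest of all block ends g_i(M), g_i(2M), ...;
       let l_i of them belong to player i;
 5:    Take the first (l_i + 1)M costs of each player i as candidates;
 6:    Draw k³ candidates uniformly and independently; let the pivot be
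       the sample of rank ℓ = ⌈k³(1 − 2/k)r/H⌉;
 7:    For each i, find by binary search the largest multiple y_i of m
       such that player i has at least y_i candidates ≤ the pivot;
 8:    if (1 − 4/k)r ≤ Σ y_i ≤ (1 − 1/k)r then
 9:       Give y_i units to each player i and delete its first y_i costs;
10:       r ← r − Σ y_i;
11:    end if
12: end while
13: Select the r smallest remaining costs and allocate these units.
```

**Correctness.** At least $nM\ge r$ costs are at most the largest block end selected in line 4, and every $g_i((l_i+1)M)$ exceeds that block end. So the candidates include the $r$ smallest remaining costs. Their number is $H$, and $2r\le H\le4r$.

Let $z$ be the rank of the pivot among the candidates. Since $n(m-1)<r/k$,

$$\sum_iy_i\le z\le\sum_iy_i+r/k. \tag{8}$$

If the test in line 8 succeeds, then $z\le r$. All committed costs therefore belong to the optimal solution.

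**Number of comparisons.** By (8), the test succeeds whenever $(1-3/k)r\le z\le(1-1/k)r$. This holds if at least $\ell$ samples have rank at most $(1-1/k)r$ and fewer than $\ell$ have rank below $(1-3/k)r$. Both counts are binomial with variance at most $k^3$. Their means lie on the required sides of $\ell$, at distance at least $k^2/4-2$. By Chebyshev's inequality, an iteration fails with probability $\mathcal O(1/k)$.

By concavity of the logarithm, line 7 takes at most $n\log(1+H/(nm))+n$ comparisons. One iteration thus costs at most

$$n\log\min\{k,r/n\}+\mathcal O(n).$$

A *phase* consists of the iterations up to and including the next success. It has $1+\mathcal O(1/k)$ iterations in expectation.

After $t$ phases we have $r\le r_t=N(4/k)^t$. Let $P$ be the number of integers $t\ge0$ with $r_t>n$. Then $P\le1+\log(N/n)/\log(k/4)$. For $P\ge1$,

$$\sum_{t<P}\log\min\{k,r_t/n\}\le(P-1)\log k+\log(r_{P-1}/n)=\log(N/n)+2(P-1).$$

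Including line 13, the expected total is at most $(1+\mathcal O(1/k))\big(n\log(N/n)+\mathcal O(nP)\big)+\mathcal O(n)$. With (2) and Proposition 1(b), we obtain the final theorem.

**Theorem 3.** *For $N\ge n\ge2$,*

$$L\le R(n,N)\le\big(1+\mathcal O(1/\log n)\big)L+\mathcal O(n).$$

*Hence $R(n,N)=(1+o(1))L$ as $n$ and $N/n$ tend to infinity. By Theorem 2, $D(n,N)>2R(n,N)$ whenever $n$ and $N/n$ are sufficiently large.*

## 6 Conclusion

When both the number of players and the number of units per player are large, the information bound gives the exact leading term for randomized comparison algorithms. Deterministic comparison algorithms need more than twice as many comparisons. Our lower bounds do not cover algorithms that perform arithmetic on the marginal costs.

The deterministic leading constant remains undetermined, even for three players. For many players, it would be interesting to know whether it is at least $\log_{4/3}2\approx2.41$, the constant that Paterson [15] conjectured for the median.

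## References

[1] Arimoto, S. 1973. On the converse to the coding theorem for discrete memoryless channels. *IEEE Transactions on Information Theory* **19**(3) 357–359.

[2] Bent, S. W., J. W. John. 1985. Finding the median requires $2n$ comparisons. *Proc. 17th ACM Symposium on Theory of Computing* 213–216.

[3] Blum, M., R. W. Floyd, V. Pratt, R. L. Rivest, R. E. Tarjan. 1973. Time bounds for selection. *Journal of Computer and System Sciences* **7**(4) 448–461.

[4] Dor, D., J. Håstad, S. Ulfberg, U. Zwick. 2001. On lower bounds for selecting the median. *SIAM Journal on Discrete Mathematics* **14**(3) 299–311.

[5] Dor, D., U. Zwick. 2001. Median selection requires $(2+\epsilon)n$ comparisons. *SIAM Journal on Discrete Mathematics* **14**(3) 312–325.

[6] Floyd, R. W., R. L. Rivest. 1975. Expected time bounds for selection. *Communications of the ACM* **18**(3) 165–172.

[7] Fortuin, C. M., P. W. Kasteleyn, J. Ginibre. 1971. Correlation inequalities on some partially ordered sets. *Communications in Mathematical Physics* **22** 89–103.

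[8] Frederickson, G. N., D. B. Johnson. 1982. The complexity of selection and ranking in $X+Y$ and matrices with sorted columns. *Journal of Computer and System Sciences* **24**(2) 197–208.

[9] Fussenegger, F., H. N. Gabow. 1979. A counting approach to lower bounds for selection problems. *J. ACM* **26**(2) 227–238.

[10] Galil, Z., N. Megiddo. 1979. A fast selection algorithm and the problem of optimum distribution of effort. *J. ACM* **26**(1) 58–64.

[11] Hochbaum, D. S. 1994. Lower and upper bounds for the allocation problem and other nonlinear optimization problems. *Mathematics of Operations Research* **19**(2) 390–409.

[12] Hübschle-Schneider, L., P. Sanders, I. Müller. 2015. Communication efficient algorithms for top-$k$ selection problems. arXiv:1502.03942.

[13] Improved worst-case comparison bounds for deterministic median selection. Preprint, arXiv:2612.41261.

[14] Kaplan, H., L. Kozma, O. Zamir, U. Zwick. 2018. Selection from heaps, row-sorted matrices and $X+Y$ using soft heaps. arXiv:1802.07041.

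[15] Paterson, M. 1996. Progress in selection. *Proc. 5th Scandinavian Workshop on Algorithm Theory*, LNCS 1097, 368–379.

[16] Shi, C., H. Zhang, C. Qin. 2015. A faster algorithm for the resource allocation problem with convex cost functions. *Journal of Discrete Algorithms* **34** 137–146.
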